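\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ws}{w^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Multi-Agent Adversarial Training in Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how often agents must communicate in order to learn a robust model. We consider $K$ agents with $n$ samples each and a strongly convex adversarial risk in $M$ variables, which need not be differentiable. We show that $O(\log K)$ rounds achieve the excess risk of the pooled data once $n\gtrsim KM$, and that this threshold is optimal up to logarithmic factors. Below the threshold, about $\sqrt{KM/n}$ rounds suffice. The method applies to every convex Lipschitz loss.
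\end{abstract}

\section{Introduction}

A learned model can often be misled by small, deliberately chosen changes to its input. Adversarial training counters this by minimizing the worst loss over a ball around each sample \cite{madry}. Cao, Rizk, Vlaski and Sayed \cite{cao,cao2} brought the approach to networks of agents, and proved that a diffusion recursion with step size $\mu$ attains mean-square error $O(\mu)$. They also identified the main obstacle: the inner maximization destroys smoothness, so that the gradient of the risk is only affine Lipschitz. Their agents communicate after every sample. We ask how much of this communication is needed when, as in \cite{cao}, all agents sample from the same distribution.

For smooth losses, very little is needed. Each agent can correct its own empirical risk by one global gradient, and a logarithmic number of such corrections reaches the accuracy of the pooled data \cite{dane,disco,jordan}; see also \cite{wang}. Some nonsmooth losses can be treated similarly, provided that the population risk has a well-behaved Hessian \cite{fone}. An adversarial risk need not have one. Without smoothness, the guarantees that we know of are polynomial. Cutting planes take about $M$ rounds. Smoothing the loss and running the accelerated method of \cite{lee} takes about $\sqrt K$ rounds, and methods for unrelated local risks \cite{arjevani,scaman} take a number of rounds that grows polynomially with $n$. Recent near-optimal gossip methods \cite{kluger} work in a model with one exchange per sample. Arjevani and Shamir \cite{arjevani} left open what can be attained when the local risks are similar but nonsmooth.

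We show that the logarithmic guarantee does not require smoothness. In $O(R\log K)$ rounds, our method attains an excess risk of order
\begin{equation}\label{informal}
\frac1{Kn}+\frac{M\log^2(Kn)}{n^2R^2}.
\end{equation}
The first term is the pooled error. We also show that no protocol can improve the second term by more than a polynomial in $R$ and logarithmic factors. Up to logarithms, therefore, robustness raises the number of rounds exactly when $n\lesssim KM$.

The method modifies the gradient correction of \cite{dane} in two ways. The correction is averaged over the iterates of all agents, because a gradient at a single point says little about a risk with kinks. In addition, each agent samples from a low-temperature Gibbs distribution of its corrected risk instead of minimizing it. The stability of such distributions is known from differential privacy \cite{mcsherry,minami,gopi}, where the quantity $M/n^2$ also appears, and so is the fact that this stability implies generalization \cite{dwork}. The new step is to apply it to the Bregman divergence of the loss, once in each argument. One application shows that a good correction produces good iterates. The other shows that these iterates produce a better correction.

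\section{Problem Setting}

Each of $K\ge2$ agents holds $n$ independent samples $z=(x,y)$ from a common unknown distribution. Given a loss $Q$ and an attack radius $\epsilon>0$, the agents seek
\begin{equation}\label{problem}
\ws=\mathop{\rm argmin}_{w\in\R^M}J(w),\qquad J(w)=\E f(w;z),\qquad f(w;z)=\max_{\|\delta\|\le\epsilon}Q(w;x+\delta,y).
\end{equation}
We write $\Delta(w)=J(w)-J(\ws)$ for the excess risk. For any function of $z$, a bar denotes its expectation over $z$, and replacing $z$ by a batch $S$ denotes its average over $S$. The effect of the attack is described by
\[
h(w;z)=f(w;z)-Q(w;z),\qquad \nabla h(w;z)=\nabla_wQ(w;x+\delta^\star,y)-\nabla_wQ(w;x,y),
\]
where $\delta^\star$ is a measurable choice of maximizer in \eqref{problem}. The maximizer need not be unique.

We use the communication model of \cite{arjevani}. In one \emph{round}, each agent may publish one vector of $\R^M$ to all agents. Local computation is unrestricted, and rounding errors are ignored. On a strongly-connected graph of diameter $D$, a round can be carried out by $D$ exchanges between neighbors, with at most $K$ vectors per message.

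The algorithm has an integer parameter $1\le R\le\sqrt K$ and proceeds in stages. At the start of a stage, the agents share a \emph{center} $c\in\R^M$ and a \emph{cloud} $\widehat\rho$, which is a probability measure on at most $K$ points. Every batch used in the stage consists of $b$ samples that have not been used before. The values of $b$, $L$, $\lambda$ and $\tau$ are given in Section~\ref{sec:analysis}.

\medskip\noindent\emph{Correction (one round).} Let $g(z)=\int\nabla h(u;z)\,\widehat\rho(du)$. Each agent $k$ takes a batch $S_k$, and the network computes
\begin{equation}\label{ghat}
\widehat g=\frac1K\sum_{k=1}^K\big[\nabla_wQ(c;S_k)+g(S_k)\big].
\end{equation}
From then on, to \emph{draw at} a point $v$ means to take a new batch $S$ and to sample $u$ from the density $P_{S,v}$ defined by
\begin{subequations}
\begin{align}
\varphi_S(u)&=h(u;S)+\ip{\widehat g-g(S)}{u}+L\|u-c\|^2,\label{phi}\\
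P_{S,v}(u)&\propto e^{-\Phi_{S,v}(u)/\tau},\qquad \Phi_{S,v}(u)=\varphi_S(u)+\tfrac\lambda2\|u-v\|^2.\label{gibbs}
\end{align}
\end{subequations}

\noindent\emph{Adaptation and combination ($R$ rounds).} Form $R$ disjoint groups of $\lfloor K/R\rfloor$ agents, and set $p_0=q_0=c$. In round $t$, every agent of group $t$ draws at $v_t$ and publishes the result. With $u_t$ denoting the average of these draws,
\begin{equation}\label{acc}
v_t=\frac{(t-1)q_{t-1}+2p_{t-1}}{t+1},\qquad p_t=p_{t-1}-\frac t4(v_t-u_t),\qquad q_t=\frac{(t-1)q_{t-1}+2p_t}{t+1}.
\end{equation}

\noindent\emph{Renewal (one round).} Agent $1$ draws at $q_R$ and publishes the result, which is the new center $c'$. The new cloud $\widehat\rho\,'$ divides the mass $\pi_t=2t/(R(R+1))$ equally among the draws of group $t$.

\medskip
Recursion \eqref{acc} is Lan's accelerated stochastic approximation \cite{lan}, applied to a smooth function identified in Appendix~\ref{app:stage}. For $R=1$, all agents simply draw at $c$, and their draws form the next cloud. The first center $c_0$ minimizes $f(\cdot;S)$ for a batch of agent $1$ of the size used in the first stage. The first cloud is the point mass at $c_0$. The output $\widehat w$ is the center after $T$ stages.

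\section{Convergence Analysis}\label{sec:analysis}

The first two assumptions are among those of \cite{cao}.

\begin{assumption}\label{a1}
\textbf{(Strong convexity)} For all $x,y$, the loss $Q(\cdot;x,y)$ is $\nu$-strongly convex.
\end{assumption}

\begin{assumption}\label{a2}
\textbf{(Smooth clean loss)} The loss is continuous in $(w,x)$, and $\nabla_wQ$ is $L$-Lipschitz in $w$ and $L$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}\label{a3}
\textbf{(Finite variance)} The functions $Q(w;z)$ and $f(w;z)$ are integrable for each $w$, and $\sigma^2=\E\|\nabla_wQ(\ws;z)-\nabla\bar Q(\ws)\|^2$ is finite.
\end{assumption}

Put $\kappa=L/\nu$ and $G=L\epsilon$. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants bounded by a fixed polynomial in $\kappa$. We make no attempt to optimize them. The parameters are
\begin{equation}\label{par}
\beta=\frac1{1000\kappa},\qquad\theta=\frac\beta{76\kappa},\qquad\lambda=2LR^2,\qquad\tau=\frac{2^{11}G^2\ln(16Kb/\theta)}{\theta^2\lambda b^2}.
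\end{equation}
There are $T=1+\lceil\beta^{-1}\ln K\rceil$ stages, and stage $s$ uses the batch size
\begin{equation}\label{batch}
b=b_s=\big\lceil12\kappa^2/\beta^2\big\rceil+\big\lfloor\beta n(1-\beta)^{T-s}/8\big\rfloor.
\end{equation}
An agent uses at most $4\sum_sb_s$ samples. This is at most $n$ when $n\ge C_\kappa\ln K$, which we assume throughout this section.

We first record a samplewise counterpart of the affine Lipschitz property of \cite{cao}. Proofs of the lemmas and theorems are in the appendices.

\begin{lemma}\label{l1}
\textbf{(Splitting of the robust loss)} The function $f(\cdot;z)$ is $\nu$-strongly convex with subgradient $\nabla_wQ+\nabla h$. The function $h(\cdot;z)$ is $G$-Lipschitz, and $\|\nabla h\|\le G$. Consequently, the Bregman divergence
\[
d(w,u;z)=h(w;z)-h(u;z)-\ip{\nabla h(u;z)}{w-u}+L\|w-u\|^2
\]
satisfies
\begin{equation}\label{breg}
d(w,u;z)\ge\tfrac L2\|w-u\|^2,\qquad\big|d(w,u;z)-L\|w-u\|^2\big|\le2G\|w-u\|.
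\end{equation}
\end{lemma}

We measure the quality of a probability measure $\rho$ on $\R^M$ by
\begin{equation}\label{gamma}
D_\rho(w;z)=\int d(w,u;z)\,\rho(du),\qquad\Gamma(\rho)=\sup_w\big\{\bar D_\rho(w)-76\kappa\,\Delta(w)\big\}\ge0.
\end{equation}
A small value of $\Gamma(\rho)$ means that the tangents of the loss, averaged over $\rho$, are accurate at every $w$ of small excess risk.

We do not control $\Gamma$ for the cloud itself, but for a \emph{reference measure} $\rho$ from which the cloud is sampled. Let $\mathcal G$ be the history up to and including \eqref{ghat}, and let $\rho_v$ be the conditional law, given $\mathcal G$, of a draw at $v$. This law includes the randomness of the batch. The reference measure for the next stage is
\[
\rho'=\sum_{t=1}^R\pi_t\rho_{v_t}.
\]
In the first stage, $\rho=\widehat\rho$. The agents never need to know $\rho$.

\begin{lemma}\label{l2}
\textbf{(Multiplicative generalization)} Condition on $\mathcal G$, and let $u$ be a draw at a fixed point $v$, made with the batch $S$. Let $\psi(u;z)$ be either $D_\rho(u;z)$, or $d(w,u;z)$ for a fixed $w$. Then
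\begin{equation}\label{mult}
\E\,\bar\psi(u)\le(1+\theta)\,\E\,\psi(u;S)+\frac{G^2}{LKb}.
\end{equation}
\end{lemma}

The usual stability bound has an additive error of order $G^2/(\lambda b)$, which for $R=1$ is the error of an agent working alone. In \eqref{mult} the main error is relative, so it shrinks as the cloud improves. To state the effect of a whole stage, let
\[
\mathcal E(b)=\frac{\sigma^2+G^2}{\nu Kb}+\frac{G^2M\ln^2(Kn)}{\nu R^2b^2}.
\]

\begin{lemma}\label{l3}
\textbf{(Progress in one stage)} Let $\Delta'$ be the conditional expectation of $\Delta(c')$ given everything that precedes the renewal round. There is a random variable $Z$ such that, almost surely and for all $w$ simultaneously,
\begin{equation}\label{master}
(1-2\beta)\Delta'+\tfrac12\bar D_{\rho'}(w)\le(1+\beta)\Delta(w)+9L\|w-c\|^2+Y+Z,
\end{equation}
where $Y=\min\{\theta\,\Gamma(\rho),\,8G^2/(\lambda b)\}$ and
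\begin{equation}\label{EZ}
0\le\E Z\le\tfrac{\beta\nu}4\,\E\|c-\ws\|^2+C_\kappa\mathcal E(b).
\end{equation}
\end{lemma}

The two terms on the left of \eqref{master} control the new center and the new cloud. Iterating this inequality gives the main result.

\begin{theorem}\label{t1}
\textbf{(Excess risk)} Under Assumptions \ref{a1}--\ref{a3}, let $1\le R\le\sqrt K$ and $n\ge C_\kappa\ln K$. The algorithm uses $O(\kappa R\ln K)$ rounds, and its output satisfies
\begin{equation}\label{main}
\frac\nu2\,\E\|\widehat w-\ws\|^2\le\E J(\widehat w)-J(\ws)\le\frac{C_\kappa}\nu\left[\frac{\sigma^2+L^2\epsilon^2}{Kn}+\frac{L^2\epsilon^2M\ln^2(Kn)}{n^2R^2}\right].
\end{equation}
\end{theorem}

We call $(\sigma^2+L^2\epsilon^2)/(\nu Kn)$ the \emph{pooled error}. For fixed $\kappa$, a learner holding all the data cannot improve on its order, because the problem contains the estimation of a mean. Indeed, take $M=1$ and $Q=\frac\nu2(w-y)^2$ for the term in $\sigma$. For the term in $\epsilon$, take $Q=\frac\nu2w^2+Lwx-\frac L2(x-y)^2$ with $x=0$ and $y=\pm\epsilon/2$, so that $\ws=-L\,\E y/(\nu+L)$.

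With $R=1$, Theorem~\ref{t1} reaches the pooled error in $O(\kappa\ln K)$ rounds whenever
\[
n\ge KM\ln^2(Kn)\,\frac{L^2\epsilon^2}{\sigma^2+L^2\epsilon^2}.
\]
This number of rounds depends on neither $n$ nor $M$.

The proof uses the maximization in \eqref{problem} only through Lemma~\ref{l1}. It therefore covers general nonsmooth learning problems as well.

\begin{corollary}\label{c1}
\textbf{(Convex Lipschitz losses)} Let $h(\cdot;z)$ be any integrable, convex, $G$-Lipschitz loss on $\R^M$. Let $r>0$, $1\le R\le\sqrt K$ and $n\ge C\ln K$. In $O(R\ln K)$ rounds the agents can compute $\widehat w$ with
\[
\E\,\bar h(\widehat w)-\min_{\|w\|\le r}\bar h(w)\le CGr\left[\frac1{\sqrt{Kn}}+\frac{\sqrt M\ln(Kn)}{nR}\right].
\]
\end{corollary}

\begin{proof}
Call the bracket $e$. Take $Q(w)=\frac\nu2\|w\|^2$ with $\nu=L=Ge/r$, put $f=Q+h$, and let $\nabla h$ be a subgradient. Lemma~\ref{l1} holds, $\kappa=1$ and $\sigma=0$. The excess risk is thus at most $\nu r^2/2+CG^2e^2/\nu$.
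\end{proof}

With bounded features, this includes the unregularized robust logistic regression of \cite{cao}, its multiclass and hinge-loss versions, and attacks in any norm.

\section{Limits of Cooperation}

We next show that the term $M/n^2$ is unavoidable. Consider any randomized protocol with $R$ rounds, in each of which every agent publishes an arbitrary string of $B$ bits. Agent $1$ then outputs $\widehat w$. Protocols over a graph are included, after multiplying $B$ by $K$.

\begin{theorem}\label{t2}
\textbf{(Lower bound for all protocols)} Let $0<\nu\le L$, $\epsilon>0$ and $\Lambda=\ln(2KRB)$, and suppose that $CR^4\Lambda^5\le M\le n$. There are a loss $Q$ and a finite family of distributions, satisfying Assumptions \ref{a1}--\ref{a3} with $\sigma=0$, such that every protocol has
\[
\E\|\widehat w-\ws\|^2\ge\frac{\epsilon^2M}{C\,n^2R^5\Lambda^6}
\]
for some distribution in the family.
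\end{theorem}

In this construction the minimizer of the clean risk is always zero, and the inner maximization is concave. The whole cost of communication is therefore due to the attack. The labels are long, so that a sample does not fit into a message.

\begin{corollary}\label{c2}
\textbf{(Threshold)} Fix $\kappa$, and suppose that $\sigma\le L\epsilon$, $K\le n$, $M\ln^2(Kn)\le n$ and $n\ge C_\kappa\ln K$. The pooled error is attained, up to a constant factor, in
\[
O\Big(\big(1+\sqrt{KM/n}\,\ln n\big)\ln K\Big)
\]
rounds. Any protocol that attains it on all such problems, with messages of $n^{O(1)}$ bits, needs $\Omega\big((KM/n)^{1/5}/\ln^2n\big)$ rounds.
\end{corollary}

\begin{proof}
For the first claim, use $R=\max\{1,\lfloor\sqrt{KM/n}\ln(Kn)\rfloor\}$ in Theorem~\ref{t1}. For the second we may assume $R\le n$, so that $\Lambda=O(\ln n)$. If Theorem~\ref{t2} applies, it gives $R^5\Lambda^6=\Omega(KM/n)$. Otherwise $CR^4\Lambda^5>M\ge KM/n$.
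\end{proof}

\section{Conclusion}

We showed that agents with identically distributed data can learn a robust model to the accuracy of their pooled data in logarithmically many rounds, with no smoothness of the risk. The required local sample size is $KM$, up to logarithmic factors. Below this threshold, our bounds on the number of rounds have exponents $1/5$ and $1/2$, and we have not determined the true exponent. The method also saves communication at the price of local work: each agent attacks up to $K$ models per sample and samples from a log-concave density. It remains open whether the same threshold can be reached when agents receive only averages of the published vectors.

\appendix

\section{Proofs of Lemmas \ref{l1} and \ref{l2}}

\begin{proof}[Proof of Lemma \ref{l1}]
A maximum of $\nu$-strongly convex functions is $\nu$-strongly convex, and the gradient of a function attaining the maximum is a subgradient. Moreover, $h(\cdot;z)$ is the maximum over $\delta$ of $Q(\cdot;x+\delta,y)-Q(\cdot;x,y)$, whose gradient has norm at most $L\epsilon$. This proves the claims about $h$ and the second bound in \eqref{breg}. Finally, $d-L\|w-u\|^2$ is the Bregman divergence of $f$ minus that of $Q$. The former is nonnegative and the latter is at most $\frac L2\|w-u\|^2$.
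\end{proof}

We use the following standard consequence of the logarithmic Sobolev inequality \cite{bobkov}. If a density is proportional to $e^{-\Phi/\tau}$ with $\Phi$ being $\lambda$-strongly convex, and $\chi$ is $a$-Lipschitz, then under this density
\begin{equation}\label{conc}
\E\,e^{t(\chi-\E\chi)}\le e^{t^2a^2\tau/(2\lambda)}\quad(t\in\R),\qquad{\rm Var}\,\chi\le a^2\tau/\lambda.
\end{equation}

Let $S'$ be obtained from $S$ by replacing its first sample $z_1$ with an independent copy $z_1'$. By Lemma~\ref{l1}, $\Phi_{S,v}$ is $\lambda$-strongly convex and $\Phi_{S',v}-\Phi_{S,v}$ is $(4G/b)$-Lipschitz. Interpolate linearly between these two potentials. Along the interpolation, the derivative of the mean of $\chi$ is $-{\rm Cov}(\chi,\Phi_{S',v}-\Phi_{S,v})/\tau$. Hence \eqref{conc} gives
\begin{equation}\label{shift}
\Big|\int\chi\,dP_{S,v}-\int\chi\,dP_{S',v}\Big|\le\frac{4Ga}{\lambda b}.
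\end{equation}

\begin{proof}[Proof of Lemma \ref{l2}]
Fix $S$ and $S'$, and let $r=\ln(P_{S',v}/P_{S,v})$. This function is $4G/(b\tau)$-Lipschitz. By \eqref{conc}, it is sub-Gaussian under $P_{S',v}$ with variance parameter
\[
s^2=\frac{16G^2}{\lambda\tau b^2}=\frac{\theta^2}{128\ln(16Kb/\theta)}.
\]
Since $\int e^{-r}dP_{S',v}=1$, taking $t=-1$ in \eqref{conc} shows that the mean of $r$ is at most $s^2/2\le\theta/8$. Therefore
\begin{equation}\label{bad}
P_{S',v}\{r>\theta/4\}\le e^{-\theta^2/(128s^2)}=\frac\theta{16Kb}.
\end{equation}

By \eqref{breg}, there are functions $m_0(u)$ and $W(u)$, not depending on $z$, such that
\[
|\psi(u;z)-m_0(u)|\le W(u),\qquad W(u)^2\le8G^2\psi(u;z)/L\qquad\text{for all }z.
\]
In the first case take $m_0=L\int\|u-u'\|^2\rho(du')$ and $W=2G\int\|u-u'\|\rho(du')$. In the second take $m_0=L\|w-u\|^2$ and $W=2G\|w-u\|$. With $m=(m_0-W)_+$ we have $0\le\psi-m\le2W$.

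Let $X=\E\psi(u;S)=\E\int\psi(\cdot;z_1)\,dP_{S,v}$. Since $z_1$ is independent of $S'$,
\[
\E\bar\psi(u)=\E m(u)+\E\int\big(\psi(\cdot;z_1)-m\big)\,dP_{S',v}.
\]
On $\{r\le\theta/4\}$ we have $P_{S',v}\le(1+\theta/2)P_{S,v}$, so this set contributes at most $(1+\theta/2)(X-\E m(u))$. By Cauchy--Schwarz, \eqref{bad} and $\E W(u)^2\le8G^2X/L$, its complement contributes at most
\[
2\Big(\frac\theta{16Kb}\cdot\frac{8G^2X}L\Big)^{1/2}\le\frac\theta2X+\frac{G^2}{LKb}.
\]
Adding the contributions and using $m\ge0$ proves \eqref{mult}.
\end{proof}

\section{Proof of Lemma \ref{l3}}\label{app:stage}

Write $\iota=G^2/(LKb)$. Since $\sum_t\pi_t^2\le\pi_R\le2/R$ and $\lfloor K/R\rfloor\ge K/(2R)$,
\begin{equation}\label{weights}
\sum_{t=1}^R\frac{\pi_t^2}{\lfloor K/R\rfloor}\le\frac4K.
\end{equation}

\paragraph{Step 1: replacing the cloud by its reference measure.}
Let $g_\rho(z)=\int\nabla h(u;z)\rho(du)$. In the preceding stage, the draws of group $t$ were conditionally independent with law $\rho_{v_t}$. For fixed $z$, the difference $g(z)-g_\rho(z)$ is therefore a weighted sum of martingale differences, each of variance at most $G^2$. By \eqref{weights},
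\begin{equation}\label{cloud}
\E\|g(z)-g_\rho(z)\|^2\le4G^2/K.
\end{equation}
In the first stage this difference is zero. Now define
\[
\widetilde J(u)=\bar Q(c)+\ip{\nabla\bar Q(c)}{u-c}+\bar h(u)+L\|u-c\|^2.
\]
Smoothness and convexity of $\bar Q$ give $J(u)\le\widetilde J(u)\le J(u)+L\|u-c\|^2$. Adding to $\varphi_S$ a term that does not depend on $u$ leaves the draws unchanged. We may thus rewrite \eqref{phi} as
\begin{equation}\label{decomp}
\varphi_S(u)=\widetilde J(u)+D_\rho(u;S)-\bar D_\rho(u)+\ip{\xi_S}{u-\ws},
\end{equation}
where
\[
\xi_S=\zeta-\big[(g-g_\rho)(S)-(\bar g-\bar g_\rho)\big],\qquad\zeta=\widehat g-\nabla\bar Q(c)-\bar g.
\]
We have $\E[\xi_S\mid\mathcal G]=\zeta$. Put $\Xi=\E[\|\xi_S\|^2\mid\mathcal G]$. The vector $\zeta$ is a centered average of $Kb$ conditionally independent terms. Together with \eqref{cloud}, this gives
\begin{equation}\label{zeta}
\E\|\zeta\|^2\le\frac{3\big(\sigma^2+G^2+L^2\E\|c-\ws\|^2\big)}{Kb},\qquad\E\,\Xi\le\E\|\zeta\|^2+\frac{4G^2}{Kb}.
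\end{equation}

\paragraph{Step 2: a smooth objective.}
In Steps 2--4, expectations are conditional on $\mathcal G$, and $u$ is a draw at a fixed $v$ with batch $S$. Define
\[
F_S(v)=-\tau\ln\Big[\Big(\frac\lambda{2\pi\tau}\Big)^{M/2}\int e^{-\Phi_{S,v}(u)/\tau}du\Big],\qquad F(v)=\E F_S(v).
\]
Let $\E_P$ denote the mean under $P_{S,v}$, for fixed $S$. Differentiation gives
\[
\nabla F_S(v)=\lambda(v-\E_Pu),\qquad\nabla^2F_S(v)=\lambda I-(\lambda^2/\tau)\,{\rm Cov}_P(u).
\]
By \eqref{conc}, ${\rm Cov}_P(u)\preceq(\tau/\lambda)I$. Hence $F$ is convex with $\lambda$-Lipschitz gradient, and $\lambda(v-u)$ is an unbiased estimate of $\nabla F(v)$. By \eqref{shift}, replacing one sample moves $\E_Pu$ by at most $4G/(\lambda b)$. The Efron--Stein inequality and the law of total variance then yield
\begin{equation}\label{var}
\E\|\lambda(v-u)-\nabla F(v)\|^2\le V:=\lambda M\tau+8G^2/b.
\end{equation}

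\paragraph{Step 3: a lower bound on $F$.}
We first show that
\begin{equation}\label{gap}
\E\big[\bar D_\rho(u)-D_\rho(u;S)\big]\le\beta\,\E\Delta(u)+Y+\iota.
\end{equation}
We may assume that the left side is positive. By Lemma~\ref{l2} and \eqref{gamma}, it is then at most
\[
\theta\,\E\bar D_\rho(u)+\iota\le\beta\,\E\Delta(u)+\theta\,\Gamma(\rho)+\iota.
\]
On the other hand, the function $\chi=D_\rho(\cdot;z_1')-D_\rho(\cdot;z_1)$ is $4G$-Lipschitz. By symmetry, the left side of \eqref{gap} equals $\frac12\E\int\chi\,(dP_{S,v}-dP_{S',v})$, which is at most $8G^2/(\lambda b)$ by \eqref{shift}. This proves \eqref{gap}.

The difference $F_S(v)-\E_P\varphi_S$ is $\tau$ times the relative entropy of $P_{S,v}$ with respect to $N(v,(\tau/\lambda)I)$. Thus $F(v)\ge\E\varphi_S(u)$. Strong convexity of $J$ gives, for any vectors $\xi$ and $w$,
\begin{equation}\label{young}
|\ip\xi{w-\ws}|\le\beta\Delta(w)+\|\xi\|^2/(2\beta\nu).
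\end{equation}
Combining \eqref{decomp}, \eqref{gap} and \eqref{young}, we obtain
\begin{equation}\label{lower}
F(v)\ge J(\ws)+(1-2\beta)\E\Delta(u)-Y-\iota-\Xi/(2\beta\nu).
\end{equation}

\paragraph{Step 4: an upper bound on the tangents of $F$.}
The potential $\Phi_{S,v}$ is locally Lipschitz and $P_{S,v}$ has Gaussian tails. Integration by parts gives
\[
\E_P\nabla\varphi_S(u)=\nabla F_S(v),\qquad\E_P\ip{\nabla\varphi_S(u)}{u-v}=M\tau-\lambda\E_P\|u-v\|^2.
\]
For almost every $u$ we have $d(w,u;S)=\varphi_S(w)-\varphi_S(u)-\ip{\nabla\varphi_S(u)}{w-u}$. Hence
\begin{align}
\E_Pd(w,u;S)+\ip{\nabla F_S(v)}{w-v}&=\varphi_S(w)-\E_P\big[\varphi_S(u)+\lambda\|u-v\|^2\big]+M\tau\notag\\
&\le\varphi_S(w)-\min\Phi_{S,v}+M\tau.\label{parts}
\end{align}
Next, $\Phi_{S,v}$ is the sum of a $G$-Lipschitz function and a quadratic with Hessian $(2L+\lambda)I\preceq2\lambda I$. At the minimizer of the sum, the gradient of the quadratic has norm at most $G$. At distance $r$ from the minimizer, therefore,
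\[
\Phi_{S,v}-\min\Phi_{S,v}\le2Gr+\lambda r^2\le M\tau+\Big(\lambda+\frac{G^2}{M\tau}\Big)r^2.
\]
Evaluating the Gaussian integral and using $2G^2/(M\tau\lambda)\le b^2$, we get
\[
F_S(v)\le\min\Phi_{S,v}+M\tau+\tfrac12M\tau\ln(2+b^2).
\]
Add this to \eqref{parts} and average over $S$. By \eqref{decomp}, $\E\varphi_S(w)=\widetilde J(w)+\ip\zeta{w-\ws}$. The second case of Lemma~\ref{l2} gives $\E d(w,u;S)\ge\frac12\bar D_{\rho_v}(w)-\iota$. Thus the tangent $\mathcal T_v(w)=F(v)+\ip{\nabla F(v)}{w-v}$ satisfies, for all $v$ and $w$,
\begin{equation}\label{upper}
\mathcal T_v(w)\le J(w)+L\|w-c\|^2+\ip\zeta{w-\ws}-\tfrac12\bar D_{\rho_v}(w)+\iota+\omega,
\end{equation}
where $\omega=M\tau\big(2+\frac12\ln(2+b^2)\big)$.

\paragraph{Step 5: the accelerated recursion.}
Put $a_t=t/(4\lambda)$, $A_t=t(t+1)/(8\lambda)$ and $\eta_t=\lambda(v_t-u_t)-\nabla F(v_t)$. Then \eqref{acc} gives
\[
p_t=p_{t-1}-a_t(\nabla F(v_t)+\eta_t),\qquad A_tq_t=A_{t-1}q_{t-1}+a_tp_t,\qquad q_t-v_t=\frac{a_t}{A_t}(p_t-p_{t-1}).
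\]
Since $\lambda a_t^2/A_t\le1/2$, smoothness and convexity of $F$ imply
\[
A_tF(q_t)\le A_{t-1}F(q_{t-1})+a_t\mathcal T_{v_t}(p_t)+\tfrac14\|p_t-p_{t-1}\|^2.
\]
For any $w$,
\[
a_t\mathcal T_{v_t}(p_t)=a_t\mathcal T_{v_t}(w)+\tfrac12\|p_{t-1}-w\|^2-\tfrac12\|p_t-w\|^2-\tfrac12\|p_t-p_{t-1}\|^2+a_t\ip{\eta_t}{w-p_t}.
\]
Also, $a_t\ip{\eta_t}{p_{t-1}-p_t}\le a_t^2\|\eta_t\|^2+\frac14\|p_t-p_{t-1}\|^2$. Sum over $t$ and divide by $A_R$, noting that $a_t/A_R=\pi_t$ and $1/(16L)\le A_R\le1/(8L)$. For all $w$, this yields
\begin{equation}\label{cert}
F(q_R)\le\sum_t\pi_t\mathcal T_{v_t}(w)+8L\|w-c\|^2+\ip\eta{w-\ws}+\mathcal N,
\end{equation}
where
\[
\eta=\sum_t\pi_t\eta_t,\qquad\mathcal N=A_R\sum_t\pi_t^2\|\eta_t\|^2+\sum_t\pi_t\ip{\eta_t}{\ws-p_{t-1}}.
\]
Apply \eqref{lower} at $v=q_R$ to the left side of \eqref{cert}, and \eqref{upper} at each $v_t$ to the right side. Then apply \eqref{young} with $\xi=\zeta+\eta$. The result is \eqref{master} with
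\[
Z=\mathcal N+2\iota+\omega+\frac{\Xi+\|\zeta+\eta\|^2}{2\beta\nu}.
\]

\paragraph{Step 6: the noise.}
The $\eta_t$ are martingale differences. By \eqref{var}, \eqref{weights} and $R^2\le K$,
\[
\E\|\eta\|^2\le\frac{4V}K\le8LM\tau+\frac{32G^2}{Kb},\qquad\E\mathcal N=A_R\,\E\|\eta\|^2,\qquad\E\|\zeta+\eta\|^2=\E\|\zeta\|^2+\E\|\eta\|^2.
\]
In particular, $\E Z\ge0$. By \eqref{par}, both $M\tau$ and $\omega$ are at most $C_\kappa\mathcal E(b)$. With \eqref{zeta} we obtain
\[
\E Z\le\frac{3L^2}{\beta\nu Kb}\,\E\|c-\ws\|^2+C_\kappa\mathcal E(b).
\]
Since $b\ge12\kappa^2/\beta^2$, this proves \eqref{EZ}.\hfill$\square$

\section{Proof of Theorem \ref{t1}}

We draw two consequences from \eqref{master}. First take $w=c+\alpha(\ws-c)$ with $\alpha=1/(36\kappa)$. Then $\Delta(w)\le(1-\alpha)\Delta(c)$ and $9L\|w-c\|^2\le18\kappa\alpha^2\Delta(c)$. As $\alpha-18\kappa\alpha^2=1/(72\kappa)\ge13\beta$,
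\begin{equation}\label{r1}
(1-2\beta)\Delta'\le(1-12\beta)\Delta(c)+Y+Z.
\end{equation}
Second, $9L\|w-c\|^2\le36\kappa\Delta(w)+18L\|c-\ws\|^2$ for every $w$, and $2(1+\beta+36\kappa)\le76\kappa$. Taking the supremum over $w$ in \eqref{master} gives
\begin{equation}\label{r2}
\Gamma(\rho')\le36L\|c-\ws\|^2+2Y+2Z\le72\kappa\Delta(c)+2Y+2Z.
\end{equation}

Let $\Psi=\E\Delta(c)+2\theta\,\E\Gamma(\rho)$, and let $\Psi_s$ be its value after stage $s$. We have $Y\le\theta\,\Gamma(\rho)$ and $144\kappa\theta\le2\beta$. By \eqref{EZ}, $(1+4\theta)\E Z\le\beta\,\E\Delta(c)+C_\kappa\mathcal E(b)$. Adding \eqref{r1} to $2\theta$ times \eqref{r2}, we find
\[
(1-2\beta)\Psi_s\le(1-9\beta)\E\Delta(c)+\big(\tfrac12+2\theta\big)\,2\theta\,\E\Gamma(\rho)+C_\kappa\mathcal E(b_s).
\]
Since $\frac12+2\theta\le1-9\beta\le(1-2\beta)(1-\beta)^7$, it follows that
\begin{equation}\label{rec}
\Psi_s\le(1-\beta)^7\Psi_{s-1}+C_\kappa\mathcal E(b_s).
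\end{equation}

It remains to bound $\Psi_1$. The subdifferential of an expectation of finite convex functions consists of the expectations of measurable selections of subgradients \cite{bertsekas}. Hence there is a selection $g^\star(z)\in\partial f(\ws;z)$ with mean zero. It lies within distance $G$ of $\nabla_wQ(\ws;z)$, so its variance is at most $2\sigma^2+2G^2$. Strong convexity gives $\nu\|c_0-\ws\|\le\|g^\star(S)\|$, and therefore
\[
\E\|c_0-\ws\|^2\le\frac{2(\sigma^2+G^2)}{\nu^2b_1}.
\]
In the first stage, use $Y\le8G^2/(\lambda b_1)$, inequality \eqref{master} at $w=\ws$, and the first bound in \eqref{r2}. These give
\[
\Psi_1\le C_\kappa\frac{\sigma^2+G^2}{\nu b_1}+C_\kappa\mathcal E(b_1)\le C_\kappa K\,\mathcal E(b_1).
\]
By \eqref{batch}, $\mathcal E(b_s)\le64\beta^{-2}(1-\beta)^{-2(T-s)}\mathcal E(n)$. Unrolling \eqref{rec},
\[
\E\Delta(\widehat w)\le\Psi_T\le C_\kappa\mathcal E(n)\Big[K(1-\beta)^{5(T-1)}+\sum_{s=2}^T(1-\beta)^{5(T-s)}\Big]\le C_\kappa\mathcal E(n),
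\]
because $(1-\beta)^{T-1}\le1/K$. This is the second inequality in \eqref{main}. The first follows from strong convexity. The number of rounds is $1+T(R+2)$.\hfill$\square$

\section{Proof of Theorem \ref{t2}}

The hard instance consists of chains of hinge functions, in the spirit of \cite{arjevani}. Each link of a chain is a rare sample that stores one level of a tree of pointers.

\paragraph{Pointer jumping.}
Let $U$ be a finite set of roots. For $1\le i\le k$, let $\Theta_i:U\times[N]^{i-1}\to[N]$ be independent, uniformly random tables. Each root $o$ determines a path through $\alpha_i=\Theta_i(o,\alpha_1,\dots,\alpha_{i-1})$. Players $1,\dots,k$ share random bits and speak once each, in this order. Player $i$ sees the earlier messages and every table except $\Theta_i$. The first $k-1$ messages have fixed lengths with total $\gamma$. Player $k$ must name $\alpha_k$ for every root. The next lemma is a form of a theorem of Viola and Wigderson \cite{viola}, and the proof follows their round elimination.

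\begin{lemma}\label{l4}
\textbf{(Pointer jumping)} For every integer $q\ge1$, the probability of success is at most $(kq/N)^{|U|}\,2^{\gamma/q}$.
\end{lemma}

\begin{proof}
For $k=1$ the probability is at most $N^{-|U|}$. For $k>1$, fix the shared bits and let $p$ be the probability of success. Run the protocol with $q$ independent copies of $\Theta_1$ and the same remaining tables. By Jensen's inequality, all runs succeed with probability at least $p^q$. The first message, of length $\gamma_1$, is the same in all runs.

Condition on the copies of $\Theta_1$, and let $U'\subset U\times[N]$ be the set of nodes to which they point. Players $2,\dots,k$ can guess the first message from shared bits and simulate all $q$ runs. This is a protocol with $k-1$ players, roots $U'$ and total length $q(\gamma-\gamma_1)$. Table entries that are not below $U'$ count as shared randomness. By induction, the conditional probability that all runs succeed is at most $2^{\gamma_1}r^{|U'|}2^{\gamma-\gamma_1}$, where $r=(k-1)q/N$.

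Now reveal the $q|U|$ pointers one at a time. Each repeats an earlier node with conditional probability at most $q/N$. Hence $\E r^{|U'|}\le(r+q/N)^{q|U|}$, and so $p^q\le2^\gamma(kq/N)^{q|U|}$.
\end{proof}

\paragraph{The loss.}
Set
\[
j=\lceil\log_2(2K(R+1))\rceil,\qquad\ell=2(R+1)j,\qquad N=4\ell KRB,\qquad m=\lceil128\ell^3\ln N\rceil.
\]
Then $\ell\le CR\Lambda$ and $m\le CR^3\Lambda^4$. By hypothesis, $H=\lfloor M/(\ell m)\rfloor\ge1$, so $H\ell\ge M/(2m)$. To each nonempty string $s$ over $[N]$ of length at most $\ell$, assign a unit vector $e_s\in\R^m$, so that $|\ip{e_s}{e_{s'}}|\le1/(4\ell)$ for $s\ne s'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Divide the coordinates of $w$ into $H$ chains, each with blocks $w_1,\dots,w_\ell\in\R^m$, and an unused remainder. Put
\[
\phi=\frac{L\epsilon}{4n},\qquad a=\frac\phi{2(\nu+L)\ell^2},\qquad r_i=(2\ell-i)a.
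\]
A \emph{link} is a chain together with an index $i\le\ell$. A label $y$ is either null, in which case $\chi_y=0$, or specifies a link and a table $\Theta_i:[N]^{i-1}\to[N]$. In the latter case,
\[
\chi_y(w)=\begin{cases}\big(r_1-\ip{e_{\Theta_1}}{w_1}\big)_+,&i=1,\\[2pt]
\displaystyle\max_{s\in[N]^{i-1}}\big(\ip{e_s}{w_{i-1}}-\ip{e_{(s,\Theta_i(s))}}{w_i}-a\big)_+,&i>1.\end{cases}
\]
These functions are convex and $\sqrt2$-Lipschitz. Let $\Omega_y=\frac{L\epsilon}2\chi_y+\frac L2\|\cdot\|^2$, let $\Omega_y^*$ be its convex conjugate, and define for $x\in\R^M$
\[
Q(w;x,y)=\tfrac\nu2\|w\|^2+L\ip wx-\Omega_y^*(Lx).
\]
Since $\nabla_wQ=\nu w+Lx$, Assumptions \ref{a1} and \ref{a2} hold. The gradient $\nabla_xQ$ is also $L$-Lipschitz in $w$ and in $x$, as required in \cite{cao}.

A distribution in the family is given by one table for each link. The feature is always $x=0$, so $\sigma=0$. Each link appears with its table with probability $1/(2n)$, and otherwise the label is null. This is possible because $H\ell\le M\le n$.

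\paragraph{The robust minimizer.}
If $\|w\|\le\epsilon/4$, every subgradient of $\Omega_y$ at $w$ has norm less than $L\epsilon$. The maximum of $L\ip w\delta-\Omega_y^*(L\delta)$ over $\|\delta\|\le\epsilon$ then equals $\Omega_y(w)$. On this ball, therefore,
\[
J(w)=\tfrac{\nu+L}2\|w\|^2+\phi\sum_{\rm links}\chi_y(w).
\]
In a given chain, let $s_i$ consist of the first $i$ symbols of the path determined by its tables. We claim that $\ws_i=r_ie_{s_i}$, with zeros in the unused coordinates.

This point has norm at most $2\ell a\sqrt n<\epsilon/4$. At this point, the affine term on the path vanishes in every link. Every other affine term is at most $(r_{i-1}+r_i)/(4\ell)-a<0$. Hence link $i$ has as a subgradient any multiple $\mu_i\in[0,1]$ of the gradient of its term on the path. The optimality conditions read
\[
(\nu+L)r_i=\phi(\mu_i-\mu_{i+1}),\qquad\mu_{\ell+1}=0.
\]
They are solved by $\mu_i=(\nu+L)\sum_{i'\ge i}r_{i'}/\phi$, which lies in $[0,1]$. Since $J$ is convex, the claim follows. Note also that $r_i\ge\ell a\ge\epsilon/(16n\ell)$.

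\paragraph{The reduction.}
Choose all tables independently and uniformly. Split the first $\ell/2$ links of each chain into $R+1$ consecutive windows of length $j$. A given agent holds all links of a given window with probability at most $n^j(2n)^{-j}=2^{-j}$. Call a chain \emph{good} if every agent lacks some link in each of its windows. A chain is good with probability at least $1/2$. The allocation of links to agents is independent of the tables.

Fix the allocation, a good chain and a level $i>\ell/2$. Assign the message of agent $k$ in round $t$ to the first link that this agent lacks in window $t$. Let $i_0$ be the first link that agent $1$ lacks in the last window. We obtain a pointer jumping protocol with one root and $i_0$ players.

Player $i'<i_0$ writes the messages assigned to link $i'$. This player can compute them, because their senders do not hold $\Theta_{i'}$, and all messages from earlier rounds are assigned to earlier players. Player $i_0$ computes $\widehat w$, finds the string $s\in[N]^i$ for which $r_ie_s$ is nearest to $\widehat w_i$, and outputs its symbol number $i_0$. The deeper tables and the tables of the other chains count as shared randomness.

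Distinct vectors $e_s$ are more than $1$ apart. The players therefore succeed whenever $\|\widehat w_i-\ws_i\|<r_i/2$. By Lemma~\ref{l4} with $q=\gamma=KRB$, they succeed with probability at most $2\ell KRB/N=1/2$. Summing over the chains and the levels $i>\ell/2$, we obtain
\[
\E\|\widehat w-\ws\|^2\ge H\cdot\frac\ell2\cdot\frac14\cdot\frac14\Big(\frac\epsilon{16n\ell}\Big)^2\ge\frac{\epsilon^2M}{Cn^2\ell^2m}\ge\frac{\epsilon^2M}{Cn^2R^5\Lambda^6}.
\]
This holds on average over the tables, and hence for some choice of them.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, ``Towards deep learning models resistant to adversarial attacks,'' in \emph{Proc. ICLR}, 2018.

\bibitem{cao} Y. Cao, E. Rizk, S. Vlaski, and A. H. Sayed, ``Multi-agent adversarial training using diffusion learning,'' in \emph{Proc. ICASSP}, 2023, arXiv:2303.01936.

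\bibitem{cao2} Y. Cao, E. Rizk, S. Vlaski, and A. H. Sayed, ``Decentralized adversarial training over graphs,'' arXiv:2303.13326.

\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014.

\bibitem{disco} Y. Zhang and L. Xiao, ``DiSCO: Distributed optimization for self-concordant empirical loss,'' in \emph{Proc. ICML}, 2015.

\bibitem{jordan} M. I. Jordan, J. D. Lee, and Y. Yang, ``Communication-efficient distributed statistical inference,'' \emph{J. Amer. Statist. Assoc.}, vol. 114, 2019.

\bibitem{wang} J. Wang, W. Wang, and N. Srebro, ``Memory and communication efficient distributed stochastic optimization with minibatch-prox,'' in \emph{Proc. COLT}, 2017.

\bibitem{fone} X. Chen, W. Liu, and Y. Zhang, ``First-order Newton-type estimator for distributed estimation and inference,'' \emph{J. Amer. Statist. Assoc.}, vol. 117, 2022.

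\bibitem{lee} J. D. Lee, Q. Lin, T. Ma, and T. Yang, ``Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity,'' arXiv:1507.07595.

\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.

\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{kluger} N. Kluger, A. Attia, and T. Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757.

\bibitem{mcsherry} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.

\bibitem{minami} K. Minami, H. Arai, I. Sato, and H. Nakagawa, ``Differential privacy without sensitivity,'' in \emph{Proc. NeurIPS}, 2016.

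\bibitem{gopi} S. Gopi, Y. T. Lee, and D. Liu, ``Private convex optimization via exponential mechanism,'' in \emph{Proc. COLT}, 2022.

\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. STOC}, 2015.

\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol. 133, 2012.

\bibitem{bobkov} S. G. Bobkov and M. Ledoux, ``From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities,'' \emph{Geom. Funct. Anal.}, vol. 10, 2000.

\bibitem{bertsekas} D. P. Bertsekas, ``Stochastic optimization problems with nondifferentiable cost functionals,'' \emph{J. Optim. Theory Appl.}, vol. 12, 1973.

\bibitem{viola} E. Viola and A. Wigderson, ``One-way multiparty communication lower bound for pointer jumping with applications,'' \emph{Combinatorica}, vol. 29, 2009.

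\end{thebibliography}
\end{document}
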